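\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{Ass}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ws}{\overline{\mathbf{w}}^*}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\pn}[1]{\Vert #1\Vert_{(p)}}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Memory Limits of Time-Varying Optimization\\ for Streaming Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent that learns from a data stream must follow the minimizer of a weighted average of all past losses, yet it cannot store all past samples. We determine the memory that this task requires for regularized linear models in high dimension, separately for each loss function, under uniform and discounted weights. For an analytic convex loss and dimension $d\ge\epsilon^{-2}$, the least number of bits that keeps the tracking error (TE) below $\epsilon$ is $d\min\{N(\epsilon),W\}$, up to logarithmic factors in memory and accuracy. Here $W$ is the effective window of the weights, and $N(\epsilon)$ counts the singular values above $\epsilon$ of a kernel built from the loss. The converse covers all randomized agents. We then show that the growth exponent of $N$ depends only on where the complex singularities of the loss lie. There is one nested family of convex regions $\Omega_p$, $1<p<2$, such that the exponent is the infimum of the $p$ for which the rescaled loss is holomorphic in $\Omega_p$. For logistic regression with regularization $10^{-3}$, for example, it lies between $1.52$ and $1.57$, whereas a replay buffer has exponent $2$. Our converse also closes, up to logarithms, the high-dimensional gap in the streaming complexity of support vector machines.
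\end{abstract}

\section{Introduction}

Learning systems on edge devices, in control loops and in online services receive data one sample at a time, and they must keep a good model throughout. Time-varying optimization describes this task as following the minimizer of a changing objective \cite{tv}. Ul Abrar, Michelusi and Larsson \cite{src} made the streaming origin of the objective explicit by taking the target to be
\begin{align}
\ws_t=\arg\min_{\bw\in\R^d}F_t(\bw),\quad F_t=\sum_{i=1}^t a_i(t)f_i, \label{obj}
\end{align}
where $f_i$ is the loss of sample $i$ and $a_i(t)$ is a temporal weight. They showed that gradient descent (GD) has a tracking error (TE) of order $1/t$ under uniform weights, and they bounded its error floor under discounted weights. Their updates use every past sample, and they left the memory-constrained problem open. Later work treats networks \cite{dec} and objectives truncated to a finite window \cite{dist}. Variance reduction lowers the number of gradients, but still accesses the whole history \cite{cfs}.

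The standard way to bound memory is a replay buffer of random past samples. It reaches TE $\epsilon$ with $\mathcal O(d/\epsilon^2)$ stored numbers; see \cite{samp} for recent sampling bounds. For ridge regression, Frequent Directions \cite{fd} reduces this to $\mathcal O(d/\epsilon)$ \cite{ridge}. For other smooth losses one can store polynomial statistics, whose number is exponential in the degree \cite{pass}. For suitable analytic losses, coresets of $\mathcal O(\sqrt d/\epsilon)$ samples approximate the loss values \cite{kl}. Neither option improves on sampling when $d\ge\epsilon^{-2}$. Lower bounds are known for sketching the values of particular losses \cite{lww}, and related questions have been studied for attention \cite{att,att2}. Less is known about finding the minimizer. For support vector machines (SVMs) with excess objective $\Delta$, Andoni et al.\ \cite{svm} proved a lower bound of order $\Delta^{-1/2}$, against an upper bound of order $d/\Delta$, and asked to close the gap.

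The same issue is central to \emph{continual learning} (CL), where an agent must avoid forgetting data that it no longer holds. Memory lower bounds for CL exist for specially constructed hypothesis classes \cite{cpp}. They do not tell us how much memory a given loss needs, or whether anything is better to store than samples.

In this work, we answer these two questions for regularized linear models in high dimension. Theorem~\ref{th:law} gives matching upper and lower bounds on memory, up to logarithmic factors, for each analytic loss and each discount factor. The optimal agent stores a replay buffer projected onto a low-dimensional subspace. Theorem~\ref{th:exp} identifies the optimal exponent of $1/\epsilon$ from the complex singularities of the loss. It equals $1$ when the loss is holomorphic in the disc spanned by the attainable margins, equals $2$ when there is a singularity among those margins, and lies strictly between otherwise. The regions that determine the intermediate values do not depend on the loss. We do not obtain them in closed form, but we give close explicit bounds on them. Finally, we prove a nearly tight $\widetilde\Omega(d/\Delta)$ bound for SVMs.

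Section~\ref{sec:model} sets up the model, and Section~\ref{sec:TE} states and proves the results. Section~\ref{sec:num} evaluates the exponents of common losses, and Section~\ref{sec:con} lists what remains open. Supporting lemmas are in the Appendix.

\section{System Model}\label{sec:model}

At time $t\ge1$, an agent receives a feature vector $\bx_t$ in the Euclidean unit ball $\B^d$ and a label $y_t\in\{\pm1\}$. The loss depends on the margin $y_t\bx_t^\top\bw$. We therefore absorb the label into $\bx_t$ and write
\begin{align}
f_t(\bw)=\ell(\bx_t^\top\bw)+\tfrac{\mu}{2}\Vert\bw\Vert^2,\qquad\mu>0 .
\end{align}
The stream is arbitrary and fixed in advance. For $0<\gamma\le1$, the weights in \eqref{obj} are
\begin{align}
a_i(t)=\gamma^{t-i}/W_t,\qquad W_t=1+\gamma+\dots+\gamma^{t-1}.
\end{align}
They are uniform for $\gamma=1$ and discounted for $\gamma<1$. We call $W=\sup_tW_t=1/(1-\gamma)\in(1,\infty]$ the \emph{effective window}.

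An \emph{$M$-bit agent} has a state $S_t\in\{0,1\}^M$. It computes $S_t$ from $(S_{t-1},\bx_t)$ and its model $\bw_t$ from $S_t$. Both maps are measurable and may depend on $t$ and on a read-only random string. There is no limit on computation. The model thus covers replay, coresets, sketches and quadratic penalties. With $\mathrm{TE}(t)=\Vert\bw_t-\ws_t\Vert$, let $M^*(\epsilon,d,\gamma)$ be the least $M$ for which some agent has root mean squared (RMS) error
\begin{align}
\big(\mathbb E\,\mathrm{TE}(t)^2\big)^{1/2}\le\epsilon\quad\text{for all $t$ and all streams.}
\end{align}

Throughout, $\ell$ and $\mu$ are fixed, and the accuracy parameters $\epsilon,\eta$ are sufficiently small. Positive constants $c,C$, and those in $\mathcal O(\cdot)$, may depend on $\ell$ and $\mu$. They never depend on $\epsilon$, $d$, $\gamma$ or $t$.

\section{Tracking Error Analysis}\label{sec:TE}

We first state our assumptions and the two main theorems. The proofs follow in the subsections.

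\begin{Ass}\label{A1}
The function $\ell$ is convex, $\ell'$ is locally Lipschitz, and $\ell'(0)<0$.
\end{Ass}

The sign of $\ell'(0)$ is a convention, and $\ell'(0)=0$ would make every minimizer zero. Let $R>0$ be the unique solution of
\begin{align}
\mu R=\max_{0\le\alpha\le1}\big(-\alpha\,\ell'(\alpha R)\big).\label{R}
\end{align}
By Lemma~\ref{le:steer}, the possible minimizers fill exactly the ball of radius $R$. Thus $R$ is the best constant in the bounded-minimizer assumption of \cite{src}. Let $B$ and $L$ be the maximum of $|\ell'|$ and the Lipschitz constant of $\ell'$ on $[-R,R]$.

\begin{Ass}\label{A2}
The loss $\ell$ is not affine on $[-R,R]$. Either it is real analytic on $[-R,R]$, or it fails to be analytic at some point of $(-R,R)$.
\end{Ass}

The second sentence excludes at most one value of $\mu$ for each loss, because $R$ is strictly decreasing in $\mu$.

For a function $\phi:[-1,1]\to\mathbb C$, a \emph{kernel matrix} of $\phi$ is a finite matrix
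\begin{align}
K=\big[\sqrt{P_i}\;\phi(\bv_i^\top\bu_j)\sqrt{Q_j}\,\big]_{i,j}.\label{K}
\end{align}
Here $P,Q$ are probability vectors, and the row points $\bv_i$ and column points $\bu_j$ lie in a unit ball of any dimension. Write $\sigma_1(K)\ge\sigma_2(K)\ge\cdots$ for the singular values and $\Vert K\Vert_{S_p}=(\sum_k\sigma_k^p)^{1/p}$. Taking suprema over all kernel matrices of $\phi$, define
\begin{align}
s_k(\phi)=\sup_K\sigma_k(K),\qquad\pn{\phi}=\sup_K\Vert K\Vert_{S_p}.
\end{align}
Let $\phi_r(z)=\phi(rz)$. The Frobenius norm gives $s_k(\phi)\le\sup|\phi|/\sqrt k$, and shrinking the points gives $s_k(\phi_r)\le s_k(\phi)$ for $|r|\le1$. We apply these notions to $g(z)=\ell'(Rz)$ and set
\begin{align}
N_r(\epsilon)=\min\{k\ge1:s_k(g_r)\le\epsilon\},\qquad N=N_1 .
\end{align}
In particular, $N(\epsilon)\le\lceil B^2/\epsilon^2\rceil$.

\begin{theorem}\label{th:law}
Let Assumption~\ref{A1} hold, and let $\ell$ be real analytic on $[-R,R]$. Put $\Lambda=\ln^{11}(1/\epsilon)$. For all small $\epsilon$, all $d\ge\epsilon^{-2}$ and all $\gamma\in(0,1]$,
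\begin{align*}
\frac d\Lambda\min\{N(\Lambda\epsilon),W\}\le M^*\le\Lambda d\,\min\{N(\epsilon/\Lambda),W\}.
\end{align*}
\end{theorem}

To describe the growth of $N$, define for $1<p<2$ and $\lambda\in\mathbb C$
\begin{align}
h_p(\lambda)&=\limsup_{T\to\infty}T^{-1}\ln\pn{e^{T\lambda z}},\label{hp}\\
\Sigma_p&=\{\zeta\in\mathbb C:\re(\lambda\zeta)\le h_p(\lambda)\text{ for all }\lambda\}.
\end{align}
Let $\Omega_p$ be the interior of $\Sigma_p$. These sets are convex and do not involve the loss. By Proposition~\ref{pr:bracket} below, $\Sigma_p$ shrinks from the unit disc to the segment $[-1,1]$ as $p$ goes from $1$ to $2$.

\begin{theorem}\label{th:exp}
Let Assumptions~\ref{A1} and~\ref{A2} hold. Let $p^*$ be the infimum of the $p\in(1,2)$ for which $\ell$ extends holomorphically from $(-R,R)$ to $R\,\Omega_p$, with $p^*=2$ if there is none. Let $d\ge\epsilon^{-2}$ and $\gamma$ vary with $\epsilon$ so that $\ln W/\ln(1/\epsilon)\to b\in[0,\infty]$. Then
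\begin{align}
\limsup_{\epsilon\to0}\frac{\ln(M^*/d)}{\ln(1/\epsilon)}=\min\{p^*,b\}.
\end{align}
\end{theorem}

\begin{remark}
Under uniform weights, $p^*$ is thus the least $p$ for which $d\,\epsilon^{-p-o(1)}$ bits suffice. Discounting lowers this exponent only when the window is so short that storing it is the cheaper option. The nature of a singularity plays no role: a pole and a branch point at the same place have the same cost.
\end{remark}

\subsection{An Optimal Agent}

For a finitely supported probability measure $P$ on $\B^d$, let $\bw(P)$ minimize $\mathbb E_P\,\ell(\bx^\top\bw)+\frac\mu2\Vert\bw\Vert^2$. Define
\[
G_P(\bu)=\mathbb E_P[g(\bx^\top\bu)\bx],\qquad\Vert G\Vert_\infty=\max_{\bu\in\B^d}\Vert G(\bu)\Vert .
\]
Strong convexity gives, at $\bu=\bw(P)/R$,
\begin{align}
\Vert\bw(P')-\bw(P)\Vert\le\mu^{-1}\Vert G_{P'}(\bu)-G_P(\bu)\Vert.\label{stab}
\end{align}
Moving each point of $P$ by at most $\eta$ changes $G_P$ by $\mathcal O(\eta)$. Also, a point of $\B^d$ can be stored to accuracy $\eta$ with $\mathcal O(d\ln(1/\eta))$ bits.

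Two simple agents follow. The first keeps $\mathcal O(\epsilon^{-2})$ slots and independently overwrites each with $\bx_t$ with probability $1/W_t$. Up to rounding, the slots are then independent draws from $P_t=\sum_ia_i(t)\delta_{\bx_i}$. The second keeps the last $\mathcal O(W\ln(1/\epsilon))$ samples. By \eqref{stab}, every loss satisfies
\begin{align}
M^*\le Cd\min\{\epsilon^{-2},W\}\ln^2(1/\epsilon).\label{replay}
\end{align}

To do better, we project the buffer onto a subspace that nearly contains every gradient. This is a worst-case form of the active subspace idea \cite{active}.

\begin{prop}\label{pr:code}
Let $\ell$ be analytic on $[-R,R]$ and $k=N(\eta)$. There is a set $\mathcal C$ of finitely supported probability measures on $\B^d$ with
\[
\ln|\mathcal C|\le Ck(d+\eta^{-2})\ln(1/\eta),
\]
such that every $P$ has some $P'\in\mathcal C$ with $\Vert G_P-G_{P'}\Vert_\infty\le C\eta\ln^2(1/\eta)$.
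\end{prop}

\begin{proof}
\emph{Step 1: the subspace.} Apply Lemma~\ref{le:select} to the functions $c_{\bu}:\bx\mapsto g(\bx^\top\bu)$, $\bu\in\B^d$, in $L^2(P)$. The matrix produced by the lemma is a kernel matrix of $g$. Hence all $c_{\bu}$ lie within $2\sqrt k\,s_k(g)\le2\sqrt k\,\eta$ of a subspace $V$ of dimension less than $2k$.

The map $X:c\mapsto\mathbb E_P[c(\bx)\bx]$ has Frobenius norm at most $1$, so $\sigma_{k+1}(X)\le1/\sqrt k$. Let $U$ be spanned by $XV$ and the top $k$ left singular vectors of $X$, and let $\Pi$ be the projection onto $U$. Then $\dim U\le3k$. Since $G_P(\bu)=Xc_{\bu}$,
\begin{align}
\Vert(I-\Pi)G_P\Vert_\infty\le2\eta.\label{active}
\end{align}

\emph{Step 2: projecting the data.} By analyticity, a real polynomial $q$ of degree $n=\mathcal O(\ln(1/\eta))$ satisfies $|g-q|\le\eta$ on $[-1,1]$. Put $H(\bu)=\mathbb E_P[q(\bx^\top\bu)\bx]$, so that $\Vert(I-\Pi)H\Vert_\infty\le3\eta$.

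Kellogg's inequality \cite{kellogg} states that a real polynomial of degree $n$ bounded by $1$ on $\B^d$ has gradient norm at most $n^2$ there. Hence the Jacobian satisfies $\Vert(I-\Pi)DH\Vert\le3n^2\eta$. It is symmetric, so also $\Vert DH(I-\Pi)\Vert\le3n^2\eta$. Integrating from $\Pi\bu$ to $\bu$ and using \eqref{active} gives
\[
\Vert G_P(\bu)-\Pi G_P(\Pi\bu)\Vert\le(3n^2+4)\eta .
\]
The function $\Pi G_P(\Pi\,\cdot)$ is $G_{\Pi P}$, where $\Pi P$ is the projected measure.

\emph{Step 3: sampling.} Draw $m=\lceil\eta^{-2}\rceil$ points $\bx_i$ from $\Pi P$, and let $\widehat P$ be their empirical measure. Let $z_i,z_i'$ be independent standard Gaussians. The map $(a,b)\mapsto g(a)b$ is Lipschitz on $[-1,1]^2$. Symmetrization and the Sudakov--Fernique inequality therefore bound $\mathbb E\Vert G_{\widehat P}-G_{\Pi P}\Vert_\infty$ by
\[
\frac Cm\,\mathbb E\max_{\bu,\bv\in\B^d}\sum_i(z_i\bx_i^\top\bu+z_i'\bx_i^\top\bv)\le\frac{2C}{\sqrt m}.
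\]
Fix a draw that meets this bound.

\emph{Step 4: rounding.} Store an orthonormal basis of $U$ to accuracy $\eta/k$ per vector. Store the coordinate vector of each of the $m$ points to accuracy $\eta$. After reconstruction and projection onto $\B^d$, each point has moved by $\mathcal O(\eta)$. Let $\mathcal C$ consist of all possible reconstructions. Since $k=\mathcal O(\eta^{-2})$, its size is as claimed.
\end{proof}

We maintain this summary by merge-and-reduce \cite{bs}, after a subsampling step that removes any dependence on the horizon.

\begin{prop}\label{pr:agent}
Let $\ell$ be analytic on $[-R,R]$. For every $\gamma$, some agent with $\mathcal O(N(\eta)(d+\eta^{-2})\ln^2(1/\eta))$ bits has RMS TE $\mathcal O(\eta\ln^3(1/\eta))$ at all times.
\end{prop}

\begin{proof}
Let $Z_t=\sum_{i\le t}\gamma^{-i}$ and $Z_0=0$, so that $a_i(t)=\gamma^{-i}/Z_t$. Divide time into \emph{cells}. The cell that starts after time $s$ ends at the first $s'>s$ with $Z_{s'}\ge(1+\eta^2)Z_s$. An unfinished cell has weight less than $\eta^2$. If a finished cell has at least two elements, then $1/W_{s'}\le1/W_{s+1}<\eta^2$. Its weight is therefore at most $2\eta^2$ at time $s'$ and afterwards.

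From each cell, independently choose one index $i$ with probability proportional to $\gamma^{-i}$. Give $\bx_i$ the weight of the whole cell. At a fixed $\bu$, this estimates the contribution of the finished cells to $G_{P_t}(\bu)$ without bias. Singleton cells add no variance, so the variance is at most $2B^2\eta^2$.

Let $J$ be the least integer with $2^J\ge2\eta^{-2}\ln(1/\eta)$, and group the cells into \emph{epochs} of $2^J$ cells. Each epoch multiplies $Z_t$ by at least $1/\eta$. Hence everything before the last finished epoch has weight at most $\eta$, and the agent discards it.

The agent encodes each chosen sample as an element of $\mathcal C$. This becomes a summary of level $0$ when its cell ends. Whenever two summaries in one epoch have the same level, the agent mixes them in proportion to their weights and encodes the mixture in $\mathcal C$, one level higher. The weights and the schedule depend only on $t$. The state thus consists of $\mathcal O(J)$ elements of $\mathcal C$. Since $G_P$ is linear in $P$, a summary of level $j\le J$ has error at most $C(j+1)\eta\ln^2(1/\eta)$ relative to the samples it represents.

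The agent outputs $\bw(P')$, where $P'$ is the normalized mixture of its summaries. Adding the three errors at the deterministic point $\bu=\ws_t/R$ and applying \eqref{stab} proves the claim.
\end{proof}

\subsection{A Converse for All Agents}

\begin{prop}\label{pr:conv}
Let Assumption~\ref{A1} hold and $0<r<1$. If an $M$-bit agent has RMS TE at most $\epsilon$ at some fixed time $t$ on all streams, then
\[
M\ge\frac{c\,d}{\ln(1/\epsilon)}\min\Big\{N_r\Big(\frac{C_0\epsilon}{(1-r)^{3/2}}\Big),\,d,\,(1-r)W_t\Big\},
\]
where $c,C_0>0$ depend only on $\ell$ and $\mu$.
\end{prop}

We hide a random message in extra coordinates of the early samples, much as values accompany keys in \cite{att2}. A decoder then chooses the later samples so that the outputs of the agent reveal the gradient of the early losses.

\begin{proof}
Let $s=C_0\epsilon(1-r)^{-3/2}$ and $\delta=c_0(1-r)$, where
\[
c_0=\min\Big\{\frac{\mu R}{2(B+\mu R)},\ \frac{\mu}{2(L+\mu)}\Big\}.
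\]
Let $k$ be the largest integer with $3k<N_r(s)$, $4k\le d$ and $4k\le\delta W_t$.

If $k=0$, the minimum in the statement is $\mathcal O(1)$, and it suffices to show $M\ge d$. By Lemma~\ref{le:steer}, a constant stream can place $\ws_t$ anywhere in the ball of radius $R$. Choose this point uniformly. With probability at least $3/4$ it lies within $2\epsilon$ of one of the $2^M$ possible outputs. Hence $2^M(2\epsilon/R)^d\ge3/4$, which gives $M\ge d$. From now on, assume $k\ge1$.

\emph{Step 1: the prefix.} We have $s_{3k}(g_r)>s$. By Lemma~\ref{le:select}, some kernel matrix of $g_r$ with $2k$ equally weighted row points $\bv_i$ has $\sigma_k\ge s/2$. After projecting the column points $\bu_j$ onto the span of the $\bv_i$, all points lie in $\R^{\lfloor d/2\rfloor}$. Let $d'=\lceil d/2\rceil$, and draw $\bxi_1,\dots,\bxi_{2k}$ independently and uniformly from $[-1,1]^{d'}$.

Every $a_i(t)$ is at most $\delta/(4k)$. An initial segment of the stream can therefore be cut into $2k$ consecutive blocks with weights $\beta_i\in[\delta/(4k),\delta/(2k)]$. Their total weight $\beta$ is at most $\delta$. Fill block $i$ with copies of
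\begin{align}
\widetilde\bx_i=\Big(\sqrt r\,\bv_i,\ \frac{\delta\sqrt{1-r}}{4k\beta_i\sqrt{d'}}\,\bxi_i\Big)\in\B^d.\label{prefix}
\end{align}
The gradient of the prefix is $A(\bw)=\sum_i\beta_i\ell'(\widetilde\bx_i^\top\bw)\widetilde\bx_i$. On the ball of radius $R$, it is bounded by $\delta B$ and is $\delta L$-Lipschitz. At $\bw=(\sqrt rR\,\bu_j,\mathbf 0)$, its last $d'$ coordinates equal $\frac12\delta\sqrt{1-r}\,Y_j$, where
\begin{align}
Y_j=\frac1{2k\sqrt{d'}}\sum_{i=1}^{2k}g_r(\bv_i^\top\bu_j)\,\bxi_i.\label{Y}
\end{align}
Run $J=\lceil\log_2(1/\epsilon)\rceil$ independent copies of the agent on the prefix. Give their states and random strings to a decoder.

\emph{Step 2: recovering $A(\bw)$.} Fix $\bw=(\sqrt rR\,\bu_j,\mathbf 0)$. The decoder builds estimates $A_0=\mathbf 0,A_1,\dots,A_J$, each of norm at most $\delta B$. The choice of $c_0$ ensures $\Vert A_n+\mu\bw\Vert\le(1-\beta)\mu R$. Lemma~\ref{le:steer} thus provides $\bx\in\B^d$ with
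\[
A_n+(1-\beta)\ell'(\bx^\top\bw)\bx+\mu\bw=\mathbf 0 .
\]
The decoder feeds $\bx$ to copy $n+1$ until time $t$. For this stream, $\nabla F_t(\bw)=A(\bw)-A_n$, so
\[
\Vert\ws_t-\bw\Vert\le\Vert A(\bw)-A_n\Vert/\mu .
\]
Let $\widehat\bw$ be the output of the copy, projected onto the ball of radius $R$. Let $A_{n+1}$ be the projection of
\[
-(1-\beta)\ell'(\bx^\top\widehat\bw)\bx-\mu\widehat\bw
\]
onto the ball of radius $\delta B$. With $\ws_t$ in place of $\widehat\bw$, the displayed vector equals $A(\ws_t)$. Since $\delta L\le\mu/2$, we obtain
\begin{multline*}
\Vert A_{n+1}-A(\bw)\Vert\le(L+\mu)\Vert\widehat\bw-\ws_t\Vert\\+\tfrac12\Vert A_n-A(\bw)\Vert .
\end{multline*}
The stream given to copy $n+1$ is independent of that copy's random string, so its TE guarantee applies. Thus $A_J$ has RMS error $\mathcal O(\epsilon)$.

\emph{Step 3: counting bits.} The decoder can repeat Step 2 for each $j$ from the same states. For large enough $C_0$, it obtains every $Y_j$ with RMS error at most $s/40$. Lemma~\ref{le:decode} gives $JM\ge2kd'\ge kd$, which is the claim.
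\end{proof}

\begin{remark}
Proposition~\ref{pr:conv} holds at arbitrarily late times. It therefore quantifies a worst-case error floor caused by memory alone, even under uniform weights, where the TE with full memory vanishes \cite{src}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:law}]
The upper bound follows from \eqref{replay} and Proposition~\ref{pr:agent} with $\eta=\epsilon/\ln^4(1/\epsilon)$.

For the lower bound, we compare $N_r$ with $N$. Let $\frac12\le r<1$, and let $q$ be a polynomial of degree $n$ with $|g-q|\le\eta$ on $[-1,1]$. Interpolate $\rho\mapsto q(\rho z)$ at the nodes $\rho_j=r\cos(\pi j/n)$, $0\le j\le n$, and evaluate at $\rho=1$. This gives $q=\sum_jc_jq_{\rho_j}$. The $c_j$ alternate in sign. Hence $\Gamma=\sum_j|c_j|$ is the value of the Chebyshev polynomial of degree $n$ at $1/r$, and $1\le\Gamma\le e^{2n\sqrt{1-r}}$.

The function $g-\sum_jc_jg_{\rho_j}$ is bounded by $(1+\Gamma)\eta$. Weyl's inequality for the singular values of a sum now yields
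\begin{align}
N\big(3\eta\,e^{2n\sqrt{1-r}}\big)\le(n+1)N_r(\eta).\label{extra}
\end{align}
Take $n=\lceil C\ln(1/\epsilon)\rceil$, $r=1-n^{-2}$ and $\eta=C_0\epsilon n^3$. Insert \eqref{extra} into Proposition~\ref{pr:conv} and let $t\to\infty$. The term $d$ in the minimum can be dropped, because $N(\Lambda\epsilon)\le\epsilon^{-2}\le d$.
\end{proof}

\subsection{The Memory Exponent}

Fix $1<p<2$. The continuous functions $\phi$ with $\pn\phi<\infty$ form a Banach space $\mathcal E_p$, and $1\times1$ kernel matrices show that $\pn\phi\ge\max|\phi|$.

Multiplying $\phi$ by $z$ maps the matrix \eqref{K} to $\sum_lV_lKU_l$. Here $V_l$ and $U_l$ are the diagonal matrices of $l$th coordinates of the row and column points. Since $\sum_lV_l^2\preceq I$ and $\sum_lU_l^2\preceq I$, this map is a contraction on $S_1$ and $S_\infty$. By interpolation,
\begin{align}
\pn{z\phi}\le\pn\phi.\label{mult}
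\end{align}
Thus $\mathcal E_p$ contains the polynomials, and $|\re\lambda|\le h_p(\lambda)\le|\lambda|$. In particular, $\Sigma_p$ lies between $[-1,1]$ and the closed unit disc, and it decreases with $p$. The following bounds are much sharper. The upper one adapts a calculation familiar from entangling rates \cite{dur}.

\begin{prop}\label{pr:bracket}
Let $\lambda=e^{\mathrm i\varphi}$ and $\theta=2/p-1$. Put $a(v)=(\sinh^2v+\cos^2\varphi)^{1/2}$. Then
\begin{align}
h_p(\lambda)&\le\sup_{v\ge0}\ \frac{a(\theta v)}{\cosh v},\label{hup}\\
h_p(\lambda)&\ge\sup_{v>0}\Big\{a(v)-\tfrac12\big(2\sinh\tfrac{pv}2\big)^{2/p}\Big\}.\label{hlow}
\end{align}
\end{prop}

\begin{proof}
Let $K(T)$ be a kernel matrix of $e^{T\lambda z}$, padded with zero weights to be square. Then $K'=\lambda\sum_lV_lKU_l$ and $\Vert K(0)\Vert_{S_p}=1$. Write $V_l$ in the left singular basis of $K$ and $U_l$ in the right one, and put $m_{ij}=\sum_l(V_l)_{ij}(U_l)_{ji}$. Then $m_{ji}=\overline{m_{ij}}$, and $\sum_j|m_{ij}|\le1$ by the Cauchy--Schwarz inequality. Pairing $(i,j)$ with $(j,i)$ gives
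\begin{align*}
\frac1p\frac{d}{dT}\Vert K\Vert_{S_p}^p&=\re\sum_{i,j}\lambda\,\sigma_i^{p-1}\sigma_jm_{ij}\\
&\le\frac12\sum_{i,j}|m_{ij}|\,\big|\lambda\sigma_i^{p-1}\sigma_j+\bar\lambda\sigma_j^{p-1}\sigma_i\big| .
\end{align*}
If $(\sigma_i/\sigma_j)^{p/2}=e^v$, the last modulus equals $(\sigma_i^p+\sigma_j^p)a(\theta v)/\cosh v$. Pairs with $\sigma_i\sigma_j=0$ contribute nothing. The sum is therefore at most $\Vert K\Vert_{S_p}^p$ times the right side of \eqref{hup}. Integrating in $T$ proves \eqref{hup}.

For \eqref{hlow}, let $h=h_p(\lambda)$, and let $f\ge0$ have compact support and unit norm in $L^2(\R)$. Consider the operator $\mathcal T$ with kernel $f(x)e^{\lambda xu-h(x^2+u^2)/2}f(u)$. Split $\mathcal T^{\otimes n}$ into $\mathcal O(n^2)$ blocks according to $i-1\le\Vert\bx\Vert^2<i$ and $j-1\le\Vert\bu\Vert^2<j$. By discretization, $\pn{\cdot}$ also bounds the integral operators defined by arbitrary probability measures on the unit ball. So each block has $S_p$ norm at most
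\[
e^{-h(i+j-2)/2}\,\pn{e^{\sqrt{ij}\lambda z}}\le e^{o(n)} .
\]
Taking $n$th roots gives $\Vert\mathcal T\Vert_{S_p}\le1$. Truncation removes the condition of compact support.

Fix $v>0$ and write $a=a(v)$. We may assume $a>h$. Taking $f\propto e^{-(a-h)x^2/2}$ shows that the operator $\mathcal G$ with kernel $e^{\lambda xu-a(x^2+u^2)/2}$ satisfies $\Vert\mathcal G\Vert_{S_p}^2\le\pi/(a-h)$. After conjugation by a unimodular function, $\mathcal G^*\mathcal G$ has kernel
\[
\sqrt{\pi/a}\,\exp\Big(-\frac{(u^2+u'^2)\cosh2v-2uu'}{4a}\Big).
\]
By Mehler's formula, its eigenvalues are $2\pi e^{-(2j+1)v}$, $j\ge0$. Hence $\Vert\mathcal G\Vert_{S_p}^2=2\pi(2\sinh\frac{pv}2)^{-2/p}$, and \eqref{hlow} follows.
\end{proof}

\begin{remark}\label{rem:b}
Let $b_p^+$ and $b_p^-$ be the right sides of \eqref{hup} and \eqref{hlow} at $\varphi=\pi/2$. Then
\begin{align}
\{|\zeta|<b_p^-\}\subseteq\Omega_p\subseteq\{|\zeta|<1,\ |\mathrm{Im}\,\zeta|<b_p^+\}.\label{sandwich}
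\end{align}
Small $v$ shows that $b_p^->0$, so $\Omega_p\supset(-1,1)$ by convexity. At $p=1$ and $\varphi=\pi/2$, the expression in \eqref{hlow} is $1-e^{-v}$, so $b_p^-\to1$ as $p\to1$. Also $b_p^+\le\theta\to0$ as $p\to2$. Under Assumption~\ref{A2}, it follows that $p^*=1$ exactly when $\ell$ is holomorphic in $|z|<R$, and that $p^*<2$ exactly when $\ell$ is analytic on $[-R,R]$.
\end{remark}

The next result shows that exponentials determine the behavior of every other function.

\begin{prop}\label{pr:char}
Let $1<p<2$, and let $\phi$ be continuous on $[-1,1]$. Then $\pn{\phi_r}<\infty$ for all $0<r<1$ if and only if $\phi$ extends holomorphically from $(-1,1)$ to $\Omega_p$.
\end{prop}

\begin{proof}
If $\zeta\notin\Sigma_p$, some $\lambda$ has $\re(\lambda\zeta)>h_p(\lambda)$. Then
\[
\frac1{\zeta-z}=\lambda\int_0^\infty e^{T\lambda(z-\zeta)}\,dT
\]
converges in $\mathcal E_p$, locally uniformly in $\zeta$. If $\phi$ is holomorphic in $\Omega_p$, then $\phi_r$ is holomorphic near $\Sigma_p$. Cauchy's formula on a contour around $\Sigma_p$ gives $\phi_r\in\mathcal E_p$.

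Conversely, suppose that every $\phi_r$ lies in $\mathcal E_p$. Lemma~\ref{le:dense}, applied to $\phi_{\sqrt r}$, shows that $\phi_r$ is a limit of polynomials in $\mathcal E_p$. By Lemma~\ref{le:eval}, these polynomials converge locally uniformly in $\Omega_p$. Thus $\phi$ extends to $r\,\Omega_p$, and these sets increase to $\Omega_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exp}]
Let $\varkappa(r)=\limsup_{\epsilon\to0}\ln N_r(\epsilon)/\ln(1/\epsilon)$. If $\pn{g_r}<\infty$, then $s_k(g_r)=\mathcal O(k^{-1/p})$. In turn, this decay makes the norm finite for every larger index. Hence $\varkappa(r)=\inf\{p>0:\pn{g_r}<\infty\}\le2$.

For $r$ near $1$, Assumption~\ref{A2} gives $z_0$ with $g_r(z_0)\ne g_r(0)$. Take $k+1$ orthonormal row points $\bv_i$, the column points $z_0\bv_i$, and uniform weights. This shows that $s_k(g_r)\ge|g_r(z_0)-g_r(0)|/(k+1)$, so $\varkappa(r)\ge1$. Proposition~\ref{pr:char} now gives $\sup_{r<1}\varkappa(r)=p^*$.

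By Proposition~\ref{pr:conv}, the limit superior in the theorem is at least $\min\{\varkappa(r),b\}$ for each $r<1$. It is therefore at least $\min\{p^*,b\}$.

If $\ell$ is not analytic in $(-R,R)$, then $p^*=2$, and \eqref{replay} gives the reverse inequality. Otherwise $\ell$ is analytic on $[-R,R]$. Then \eqref{extra}, with $n=\mathcal O(\ln(1/\eta))$, gives $(1-C\sqrt{1-r})\,\varkappa(1)\le\varkappa(r)$. Hence $\varkappa(1)=p^*$, and Theorem~\ref{th:law} completes the proof.
\end{proof}

\subsection{The Hinge Loss}

The hinge loss violates Assumption~\ref{A1}, but a simpler form of the converse applies to it, already in logarithmic dimension.

\begin{prop}\label{pr:svm}
Let $\ell(z)=\max\{0,1-z\}$, $0<\mu<1$, $\gamma=1$ and $d\ge5\log_2(1/\epsilon)$. An agent with RMS TE at most $\epsilon$ at any one sufficiently late time, on all streams, needs $M\ge c\,d\,\epsilon^{-2}\ln^{-5}(1/\epsilon)$ bits.
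\end{prop}

\begin{proof}
Fix $\rho\in(1,\mu^{-1/2})$ and $r<1$ such that $z_0=1/(\rho\sqrt r)<1$. Let $\phi(z)=-1$ for $z<z_0$ and $\phi(z)=0$ otherwise. For large $n$, apply Lemma~\ref{le:cube} with $\tau=1-z_0$ and center $z_0-\tau/(2n)$. The alternating sum there has modulus
\[
\binom{n-1}{\lfloor(n-1)/2\rfloor}\ge\frac{2^{n-1}}n .
\]
With $k=\lfloor\binom{2n}n/3\rfloor$, Lemma~\ref{le:select} leaves $2k$ row points and $\sigma_k\ge2^{-n}/(4n)$.

Use the prefix \eqref{prefix} with $\delta=\mu\tau/(4n)$ and $t\ge4k/\delta$. For $\bw=(\rho\bu_j,\mathbf 0)$, fill the rest of the stream with $\mu\bw/(1-\beta)\in\B^d$. All prefix margins at $\bw$ are at distance at least $\tau/(2n)$ from $1$. The remaining margin is at most $\mu\rho^2/(1-\beta)$, which is below $1$ by a constant. Hence, for $\Vert\bw'-\bw\Vert<\tau/(2n)$,
\[
\nabla F_t(\bw')=A(\bw)+\mu(\bw'-\bw).
\]
Since $\Vert A(\bw)\Vert\le\delta$, the minimizer is $\bw-A(\bw)/\mu$.

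One copy of the agent thus reveals \eqref{Y}, with $\phi$ in place of $g_r$, to RMS error $\mathcal O(n\epsilon)$. Choose the largest $n$ with $n^22^n\le c/\epsilon$. Then $2n+1\le\lfloor d/2\rfloor$, and Lemma~\ref{le:decode} gives $M\ge kd\ge c\,d\,4^n/n$.
\end{proof}

\begin{remark}
In \cite{svm}, the goal is excess objective $\Delta$ with probability $0.9$, which implies distance at most $\sqrt{2\Delta/\mu}$. A majority vote over $\mathcal O(\ln(1/\Delta))$ copies, followed by projection onto the ball of radius $\sqrt{2/\mu}$, gives RMS error $\mathcal O(\sqrt\Delta)$. Their regularized bias vanishes at the optimum if each sample is presented as both $(\bx,1)$ and $(-\bx,-1)$. For fixed $\mu<1$ and $d\ge C\ln(1/\Delta)$, Proposition~\ref{pr:svm} therefore gives $\widetilde\Omega(d/\Delta)$ bits. This matches the sampling bound up to logarithms.
\end{remark}

\section{Numerical Results}\label{sec:num}

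We now evaluate $p^*$ for common losses. The numbers come from the scalar bounds $b_p^\pm$, not from simulation.

The squared loss and the exponential loss are entire, so $p^*=1$ for every $\mu$. For the squared hinge loss $\frac12\max\{0,1-z\}^2$, \eqref{R} gives $R>1$ exactly when $\mu<1/4$. Its exponent therefore jumps from $1$ for $\mu>1/4$ to $2$ for $\mu<1/4$.

The logistic loss $\ln(1+e^{-z})$ is singular at the odd multiples of $\mathrm i\pi$. For $R\ge1.28$, \eqref{R} reads
\[
\mu R^2=\max_{z\ge0}\frac z{1+e^z}=0.27846\ldots
\]
Thus $R\le\pi$, and $p^*=1$, exactly when $\mu\ge\mu_c=0.02821\ldots$ For smaller $\mu$ we have $\pi/R=\sqrt{\mu/\mu_c}$. By \eqref{sandwich}, $p^*\ge p$ if $b_p^->\pi/R$, and $p^*\le p$ if $b_p^+\le\pi/R$. Table~\ref{tab} lists the resulting intervals. Their lower endpoints can be checked with $v=2.2$, $1$ and $0.8$ in \eqref{hlow}.

\begin{table}[h]
\centering
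\caption{Memory exponent of logistic regression: $p_1\le p^*\le p_2$}\label{tab}
\begin{tabular}{c|c|cc|cc}
$\mu$&$\pi/R$&$p_1$&$b^-_{p_1}$&$p_2$&$b^+_{p_2}$\\\hline
$10^{-2}$&$0.5953$&$1.12$&$>0.60$&$1.14$&$<0.592$\\
$10^{-3}$&$0.1883$&$1.52$&$>0.19$&$1.57$&$<0.186$\\
$10^{-4}$&$0.0595$&$1.81$&$>0.06$&$1.84$&$<0.058$
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}

We characterized, loss by loss, the memory needed to track a temporally weighted minimizer of a high-dimensional linear model. A projected replay buffer is optimal up to logarithms for analytic losses, and the optimal exponent is set by the positions of the complex singularities of the loss. Three questions remain open. Our encoder searches a codebook, and we do not know whether the same memory is attainable in polynomial time. We do not know whether \eqref{hlow} is an equality, which would put $p^*$ in closed form. Finally, the two theorems assume $d\ge\epsilon^{-2}$ and fixed $\mu$, so the joint dependence on all three parameters is still to be found.

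\appendix

\begin{lemma}\label{le:steer}
Under Assumption~\ref{A1}, every $\bw(P)$ has norm at most $R$. Moreover, if $\Vert\bw\Vert\le R$ and $\Vert\bb\Vert\le\mu R$, then some $\bx\in\B^d$ satisfies $-\ell'(\bx^\top\bw)\bx=\bb$. In particular, taking $\bb=\mu\bw$ gives $\bw=\bw(\delta_{\bx})$.
\end{lemma}

\begin{proof}
The right side of \eqref{R} is positive, continuous and nonincreasing in $R$, so $R$ is well defined. Let $s=\Vert\bw(P)\Vert>0$. Optimality gives $\mu s^2=\mathbb E_P[-z\ell'(z)]$ with $z=\bx^\top\bw(P)$. So some sample has $-z\ell'(z)\ge\mu s^2$. Since $\ell'<0$ on $(-\infty,0]$, this $z$ equals $\alpha s$ with $0<\alpha\le1$. Thus $-\alpha\ell'(\alpha s)\ge\mu s$, which forces $s\le R$.

For $\bb=\mathbf 0$, take $\bx=\mathbf 0$. Otherwise, try $\bx=\alpha\bb/\Vert\bb\Vert$. The continuous function $\alpha\mapsto-\alpha\ell'(\alpha\bb^\top\bw/\Vert\bb\Vert)$ vanishes at $0$. By monotonicity of $\ell'$, it is at least $\mu R$ at the maximizer in \eqref{R}. Take the least $\alpha$ at which it equals $\Vert\bb\Vert$.
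\end{proof}

The next lemma is the classical maximal-volume argument.

\begin{lemma}\label{le:select}
Let $\mathcal K$ be a compact subset of a Euclidean space, and let
\[
\rho=\min_{\dim V<2k}\ \max_{y\in\mathcal K}\ \mathrm{dist}(y,V).
\]
There are $2k$ elements of $\mathcal K$ which, divided by $\sqrt{2k}$, are the rows of a matrix with $\sigma_k\ge\rho/(2\sqrt k)$. Consequently, if a real matrix \eqref{K} has $\sigma_{3k}\ge s$, then some $2k$ of its row points, with uniform weights, give $\sigma_k\ge s/2$.
\end{lemma}

\begin{proof}
Assume $\rho>0$, and choose $2k$ elements with the largest Gram determinant. This determinant is positive. Each element is at distance at least $\rho$ from the span of the others, since otherwise a swap would increase the determinant. The inverse Gram matrix has the inverse squares of these distances on its diagonal, so its trace is at most $2k/\rho^2$. Hence at least $k$ Gram eigenvalues are at least $\rho^2/2$.

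For the second claim, let $\mathcal K$ consist of the vectors $(\phi(\bv_i^\top\bu_j)\sqrt{Q_j})_j$. The Eckart--Young theorem gives $\rho^2\ge\sum_{j\ge2k}\sigma_j^2\ge ks^2$.
\end{proof}

\begin{lemma}\label{le:decode}
Let $K$ be a real kernel matrix of $\phi$ with $2k$ equally weighted rows and $\sigma_k(K)\ge s>0$. Let $\bxi_1,\dots,\bxi_{2k}$ be independent and uniform on $[-1,1]^{d'}$. Define $Y_j$ by \eqref{Y} with $\phi$ in place of $g_r$. Suppose that an $M'$-bit message, together with shared randomness independent of the $\bxi_i$, determines an estimate of each $Y_j$ with RMS error at most $s/20$. Then $M'\ge2kd'$.
\end{lemma}

\begin{proof}
Let $\Xi$ have rows $\bxi_i$. Row $j$ of $K^\top\Xi$ is $\sqrt{2kd'Q_j}\,Y_j$. So $K^\top\Xi$ is known with mean squared Frobenius error at most $kd's^2/200$. The $kd'$ coordinates of $\Xi$ along the top $k$ left singular vectors of $K$ are then known with average mean squared error at most $1/200$. The other $kd'$ coordinates have second moment $1/3$.

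Gaussians maximize entropy. Given the message and the randomness, the differential entropy of $\Xi$ is therefore at most
\[
\frac{kd'}2\log_2\frac{(2\pi e)^2}{600}<0 .
\]
Its unconditional entropy is $2kd'$ bits, and the difference is at most $M'$.
\end{proof}

The following eigenvalue calculation on the cube also underlies the lower bounds of \cite{lww}.

\begin{lemma}\label{le:cube}
Let $n\ge1$ and $\tau>0$, and let the center $z_c$ satisfy $|z_c|+\tau\le1$. There are row and column points in $\B^{2n+1}$, with inner products in $z_c+(\tau/n)\mathbb Z$, for which the uniformly weighted kernel matrix of any $\phi$ has at least $\binom{2n}n$ singular values equal to
\[
4^{-n}\Big|\sum_{j=0}^n(-1)^j\binom nj\phi\big(z_c+\tau(1-2j/n)\big)\Big| .
\]
\end{lemma}

\begin{proof}
Use the points $(\pm\sqrt{|z_c|},\sqrt{\tau/(2n)}\,\mathbf e)$ with $\mathbf e\in\{\pm1\}^{2n}$. Choose one sign for all rows and one for all columns, so that the inner products are $z_c+\tau\mathbf e^\top\mathbf e'/(2n)$. The matrix is a convolution on the cube. Each Walsh function of degree $n$ has eigenvalue
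\[
\mathbb E\Big[\phi\Big(z_c+\frac\tau{2n}\sum_ie_i\Big)e_1\cdots e_n\Big].
\]
The identity $(y-y^{-1})^n(y+y^{-1})^n=(y^2-y^{-2})^n$ evaluates this expectation.
\end{proof}

In the last two lemmas, $1<p<2$ is fixed and constants may depend on it. A \emph{test} is a functional $\nu(\phi)=\sum_{i,j}Y_{ij}K_{ij}$, where $K$ is the matrix \eqref{K} for fixed points and weights, and $\Vert Y\Vert_{S_{p/(p-1)}}\le1$. A test is a finitely supported complex measure on $[-1,1]$. By duality, $\pn\phi=\sup_\nu|\nu(\phi)|$. Point masses are tests.

If $\nu_1,\dots,\nu_m$ are tests, and $\alpha_i\ge0$ satisfy $\sum_i\alpha_i\le1$, then
\begin{align}
\Big|\int\phi\Big(\sum_i\alpha_iy_i\Big)d\nu_1(y_1)\cdots d\nu_m(y_m)\Big|\le\pn\phi.\label{conv}
\end{align}
Indeed, the integral is itself a test. To see this, concatenate the points after scaling them by $\sqrt{\alpha_i}$, multiply the weights, and take the tensor product of the matrices $Y$.

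\begin{lemma}\label{le:dense}
If $\phi\in\mathcal E_p$ and $0\le r<1$, then $\phi_r$ is a limit of polynomials in $\mathcal E_p$.
\end{lemma}

\begin{proof}
We use Beurling's analyticity theorem \cite{beurling}. Let $\psi$ be continuous on $[-1,1]$ and $3/2\le\rho<2$. Suppose that, for some $A$ and every $n$, all $n$th finite differences of $\psi$ with nodes in $[-1,1]$ have modulus at most $A\rho^n$. Then $\psi$ extends holomorphically to an open rhombus with diagonal $(-1,1)$ that depends only on $\rho$.

By Lemma~\ref{le:cube}, the $n$th differences of any $\psi\in\mathcal E_p$ are at most $4^n\binom{2n}n^{-1/p}\pn\psi$. Since $4^{1-1/p}<2$, the theorem applies. The closed graph theorem and Cauchy's estimates then give $C>0$ and $0<\kappa<1$ such that
\[
|\psi^{(j)}(0)|\le Cj!\,\kappa^{-j}\pn\psi\quad\text{for all }\psi\in\mathcal E_p,\ j\ge0 .
\]
Apply this to $\psi(z)=\int\phi(ry+(1-r)z)\,d\nu(y)$, where $\nu$ is a test. By \eqref{conv}, $\pn\psi\le\pn\phi$. The supremum over $\nu$ gives
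\[
\pn{\phi^{(j)}(r\,\cdot)}\le Cj!\,(\kappa(1-r))^{-j}\pn\phi .
\]
By \eqref{mult}, the Taylor series $\phi_{r+\delta}(z)=\sum_j\delta^jz^j\phi^{(j)}(rz)/j!$ therefore converges in $\mathcal E_p$ for $|\delta|<\kappa(1-r)$. So $r\mapsto\phi_r$ is real analytic on $[0,1)$, and its Taylor coefficients at $r=0$ are polynomials.

A continuous functional that vanishes on polynomials thus vanishes on $\phi_r$ for small $r$, and hence for all $r<1$. The Hahn--Banach theorem completes the proof.
\end{proof}

\begin{lemma}\label{le:eval}
For each compact $\mathcal D\subset\Omega_p$, there is $C$ such that $\max_{\mathcal D}|q|\le C\pn q$ for all polynomials $q$.
\end{lemma}

The proof uses a weighted Cauchy formula in the spirit of \cite{ba}, with weights built from tests.

\begin{proof}
We may assume $0\in\mathcal D$. For small enough $\eta>0$, the function
\[
H(\lambda)=\max_{\zeta\in\mathcal D}\re(\lambda\zeta)+\eta|\lambda|
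\]
satisfies $0<H(\lambda)<h_p(\lambda)\le|\lambda|$ for all $\lambda\ne0$. Write $\widehat\nu(\lambda)=\nu(e^{\lambda z})$.

\emph{Step 1: averaging operators.} By \eqref{hp}, every ray from the origin contains a point at which some test has $|\widehat\nu|>e^H$. This condition is open. By compactness of the unit circle, there are finitely many tests $\nu_j$, numbers $T_j>0$ and a radius $\rho>0$ with the following property. For each $|\lambda_0|=1$, some $j$ has $|\widehat\nu_j|\ge e^H$ on the disc of radius $\rho$ about $T_j\lambda_0$. Put $T=2\max_jT_j$.

A \emph{factor} at $\lambda$ of length $\alpha$ is an operator on polynomials of the form
\[
\mathcal Au(z)=\frac1{\widehat\nu_j(\alpha\lambda)}\int u(z+\alpha y)\,d\nu_j(y),
\]
where $0<\alpha\le T/|\lambda|$ and $|\widehat\nu_j(\alpha\lambda)|\ge e^{\alpha H(\lambda)}$. Factors commute. If a product $\mathcal W$ of factors has total length $a\le1$, then \eqref{conv} gives
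\begin{align}
|\mathcal Wu(x)|\le e^{-aH(\lambda)}\pn u\quad\text{for real }|x|\le1-a.\label{chain}
\end{align}
Call $\mathcal W$ a \emph{chain} at $\lambda$ if $1-2T/|\lambda|\le a\le1$. For a chain, $e^{-aH(\lambda)}\le e^{2T}e^{-H(\lambda)}$.

\emph{Step 2: all chains nearly agree.} Let $u_\lambda=\sum_{i\ge0}q^{(i)}\lambda^{-i-1}$. This polynomial solves $u_\lambda'=\lambda u_\lambda-q$, so
\[
u_\lambda(z+y)=e^{\lambda y}u_\lambda(z)-\int_0^ye^{\lambda(y-x)}q(z+x)\,dx .
\]
Hence $\mathcal Au_\lambda-u_\lambda=\int q(\cdot+x)\,dm(x)$, where $m$ is a measure on $[-\alpha,\alpha]$ of total variation at most $C\alpha$. Whenever $a+\alpha\le1$, \eqref{chain} now gives
\begin{align}
|\mathcal W\mathcal Au_\lambda(0)-\mathcal Wu_\lambda(0)|\le C\alpha\,e^{-aH(\lambda)}\pn q.\label{swap}
\end{align}

We can pass from one chain to another through chains, one factor at a time. Delete an old factor when the length is at least $1-T/|\lambda|$, and insert a new factor otherwise. Once either list is exhausted, the remaining steps move the length monotonically to its final value. The factors involved have total length at most $2$. Summing \eqref{swap}, any two chains at $\lambda$ satisfy
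\begin{align}
|\mathcal Wu_\lambda(0)-\mathcal W'u_\lambda(0)|\le Ce^{-H(\lambda)}\pn q.\label{jump}
\end{align}

\emph{Step 3: contour integration.} Tile the plane by one large square $S_0$ centered at the origin and by unit squares outside it. For a unit square $S$ with center $\lambda_S$, choose $j$ for the direction $\lambda_S/|\lambda_S|$, and set $\alpha=T_j/|\lambda_S|$. If $S_0$ is large enough, $(\nu_j,\alpha)$ defines a factor $\mathcal A$ at every $\lambda$ with $|\lambda-\lambda_S|\le1$, and $\mathcal A^{\lfloor1/\alpha\rfloor}$ is a chain. The function
\[
U_S(\lambda)=\mathcal A^{\lfloor1/\alpha\rfloor}u_\lambda(0)
\]
is then holomorphic near $S$.

For the central square, put $U_{S_0}(\lambda)=u_\lambda(0)$. The only pole of $e^{\lambda\zeta}U_{S_0}(\lambda)$ is at $0$, and its residue is $q(\zeta)$. Summing over the tiles of a large square $[-n,n]^2$ gives
\[
2\pi\mathrm i\,q(\zeta)=\sum_S\oint_{\partial S}e^{\lambda\zeta}U_S(\lambda)\,d\lambda .
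\]

Let $\zeta\in\mathcal D$, so that $|e^{\lambda\zeta}|e^{-H(\lambda)}\le e^{-\eta|\lambda|}$. Each interior edge is traversed twice, in opposite directions. By \eqref{jump}, the edges between unit squares contribute at most $C\pn q$ in total. On the boundary of $S_0$, deleting all factors by \eqref{swap} gives $|U_S-U_{S_0}|\le C\pn q$. This boundary is fixed, so it also contributes at most $C\pn q$.

By \eqref{chain}, the outer boundary contributes at most $Cne^{-\eta n}\sup_{|\lambda|\ge1}\pn{u_\lambda}$. For fixed $q$, this tends to zero as $n\to\infty$, which proves the lemma.
\end{proof}

\begin{thebibliography}{99}
\bibitem{tv} A. Simonetto, E. Dall'Anese, S. Paternain, G. Leus, and G. B. Giannakis, ``Time-varying convex optimization: Time-structured algorithms and applications,'' \emph{Proc. IEEE}, vol. 108, no. 11, 2020.
\bibitem{src} M. F. Ul Abrar, N. Michelusi, and E. G. Larsson, ``Time-varying optimization for streaming data via temporal weighting,'' arXiv:2510.13052, 2025.
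\bibitem{dec} M. F. Ul Abrar, N. Michelusi, and E. G. Larsson, ``Decentralized time-varying optimization for streaming data via temporal weighting,'' arXiv:2605.06971, 2026.
\bibitem{dist} M. F. Ul Abrar, N. Michelusi, and E. G. Larsson, ``Distributed optimization with streaming data: A temporal weighting perspective,'' arXiv:2608.09565, 2026.
\bibitem{cfs} I. Mavrothalassitis, S. Skoulakis, L. T. Dadi, and V. Cevher, ``Efficient continual finite-sum minimization,'' in \emph{ICLR}, 2024.
\bibitem{samp} M. Alishahi, A. Munteanu, S. Omlor, and J. M. Phillips, ``Optimal dimension-free sampling for regularized classification,'' arXiv:2605.23726, 2026.
\bibitem{fd} E. Liberty, ``Simple and deterministic matrix sketching,'' in \emph{KDD}, 2013.
\bibitem{ridge} B. Shi and J. M. Phillips, ``A deterministic streaming sketch for ridge regression,'' in \emph{AISTATS}, 2021.
\bibitem{pass} J. H. Huggins, R. P. Adams, and T. Broderick, ``PASS-GLM: Polynomial approximate sufficient statistics for scalable Bayesian GLM inference,'' in \emph{NeurIPS}, 2017.
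\bibitem{kl} Z. Karnin and E. Liberty, ``Discrepancy, coresets, and sketches in machine learning,'' in \emph{COLT}, 2019.
\bibitem{lww} Y. Li, R. Wang, and D. P. Woodruff, ``Tight bounds for the subspace sketch problem with applications,'' arXiv:1904.05543, 2019.
\bibitem{att} J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, and B. Prokhorov, ``Towards tight bounds for streaming attention,'' arXiv:2606.07205, 2026.
\bibitem{att2} E. Liberty, A. Andoni, and E. Kleiner, ``Nearly optimal attention coresets,'' arXiv:2605.05602, 2026.
\bibitem{svm} A. Andoni, C. Burns, Y. Li, S. Mahabadi, and D. P. Woodruff, ``Streaming complexity of SVMs,'' arXiv:2007.03633, 2020.
\bibitem{cpp} X. Chen, C. Papadimitriou, and B. Peng, ``Memory bounds for continual learning,'' in \emph{FOCS}, 2022.
\bibitem{active} P. G. Constantine, E. Dow, and Q. Wang, ``Active subspace methods in theory and practice: Applications to kriging surfaces,'' \emph{SIAM J. Sci. Comput.}, vol. 36, no. 4, 2014.
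\bibitem{kellogg} O. D. Kellogg, ``On bounded polynomials in several variables,'' \emph{Math. Z.}, vol. 27, pp. 55--64, 1928.
\bibitem{bs} J. L. Bentley and J. B. Saxe, ``Decomposable searching problems I: Static-to-dynamic transformation,'' \emph{J. Algorithms}, vol. 1, no. 4, 1980.
\bibitem{dur} W. D\"ur, G. Vidal, J. I. Cirac, N. Linden, and S. Popescu, ``Entanglement capabilities of nonlocal Hamiltonians,'' \emph{Phys. Rev. Lett.}, vol. 87, 137901, 2001.
\bibitem{beurling} A. Beurling, ``On analytic extension of semigroups of operators,'' \emph{J. Funct. Anal.}, vol. 6, pp. 387--400, 1970.
\bibitem{ba} B. Berndtsson and M. Andersson, ``Henkin--Ramirez formulas with weight factors,'' \emph{Ann. Inst. Fourier}, vol. 32, no. 3, 1982.
\end{thebibliography}
\end{document}
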